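\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\sn}[2]{\|#1\|_{\mathfrak{S}_{#2}}}
\newcommand{\rex}{\varrho^\beta}
\newcommand{\rl}{\varrho_h^\beta}
\newcommand{\rg}{\widehat{\varrho}_h^\beta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
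\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Two-Sided Covariance Error Estimates for Mass-Lumped Approximations of Fractional Elliptic SPDEs on Locally Refined Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite element approximations of Gaussian fields defined by $L^\beta u=\mathcal W$ are computed with a lumped mass matrix, often on meshes whose elements differ greatly in size. Under an inverse inequality, Almeida-Sousa, Bolin and Simas bounded the resulting $L^2$ covariance error by the Galerkin error plus a power of the mesh width. We give conditions under which both the additional term and the inverse inequality can be removed. The setting is that of linear elements on convex polytopes of dimension $d\le3$ and on compact metric graphs, with a Lipschitz diffusion coefficient, $H^2$-regularity, locally second-order quadrature, and $\beta>d/8$. For Neumann and Kirchhoff conditions, the lumped and Galerkin errors are equivalent, uniformly over shape-regular meshes. For Dirichlet conditions this holds if $\beta<1/2+d/8$ or if the meshes are quasi-uniform, and a counterexample shows that it can fail otherwise. In several cases, including all meshes on metric graphs, we determine the error itself, up to constants, as a sum over the elements. In the abstract operator setting we find the exact worst-case order of the lumping error for every $\beta\ne1/2$ with a square-integrable covariance.
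\end{abstract}

\section{Introduction and Notation}

\subsection{Introduction}
In the stochastic partial differential equation (SPDE) approach of \cite{LRL}, a Gaussian random field on a domain $\cD$ is specified by the equation
\begin{equation}\label{spde}
L^\beta u=\mathcal W\qquad\text{in }\cD,
\end{equation}
where $\mathcal W$ is white noise and, typically, $L=-\dv(\bH\nabla)+\kappa^2$. The covariance function $\rex$ of $u$ is the kernel of $L^{-2\beta}$. The Galerkin method with piecewise linear elements gives nodal values with covariance matrix $(\mathbf C^{-1}\mathbf K)^{-2\beta}\mathbf C^{-1}$, where $\mathbf C$ is the mass matrix and $\mathbf K$ is the matrix of the bilinear form of $L$. We denote the corresponding covariance function by $\rg$. To obtain sparse precision matrices, implementations replace $\mathbf C$ by a diagonal matrix and often assemble $\mathbf K$ by quadrature. This gives a second approximation $\rl$.

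Convergence rates for the Galerkin method, expressed through a single mesh width $h$, can be found in \cite{BKK,CK,BSX} for Euclidean domains and in \cite{BKKS} for metric graphs. Mass lumping has been studied for deterministic fractional problems in \cite{ABSbox}, numerically on metric graphs in \cite{KMS}, and through discrete exterior calculus for integer $2\beta$ in \cite{Nam}. The closest result to ours is due to Almeida-Sousa, Bolin and Simas \cite[Theorem~3.5]{ABS}. They assume that the eigenvalues of $L$ grow like $j^\alpha$, that $\alpha>1/2$ and $2\beta>1/\alpha$, and that the trial spaces satisfy an inverse inequality. They then prove that
\begin{equation}\label{old}
\|\rex-\rl\|\lesssim\max\bigl\{\|\rex-\rg\|,\,h^\eta\bigr\},\qquad \eta<\min\{4\beta-1/\alpha,2\},
\end{equation}
in the norm of $L^2(\cD\times\cD)$. For finite elements, the inverse inequality amounts to quasi-uniformity. It therefore excludes local refinement, as well as meshes on networks in which some elements are far shorter than others. Moreover, \eqref{old} compares rates, and leaves open whether the two errors are of the same size.

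Our main contribution is to replace \eqref{old} by the equivalence
\begin{equation}\label{new}
c\,\|\rex-\rg\|\le\|\rex-\rl\|\le C\,\|\rex-\rg\|
\end{equation}
on shape-regular meshes, with no condition on the grading. We work on convex polytopes with $d\le3$ and on compact metric graphs, with Lipschitz $\bH$, $H^2$-regularity and locally second-order quadrature. For Neumann and Kirchhoff conditions, \eqref{new} holds for every $\beta>d/8$, which is the whole range in which $\rex$ is square integrable. For Dirichlet conditions it holds if, in addition, $\beta<1/2+d/8$ or the meshes are quasi-uniform. We show by an example that some such restriction is needed.

More specifically, we bound $\|\rl-\rg\|$ by an explicit quantity $\cE_h$ that depends only on the sizes of the elements. For $\beta<1/2+d/8$ it is equivalent to $(\sum_Th_T^{8\beta})^{1/2}$, where $h_T$ is the diameter of the element $T$. We then show that, in the cases just listed, no kernel built from the finite element space has an error of smaller order than $\cE_h$. On metric graphs, and in some Euclidean settings, we also prove that $\cE_h$ is the exact order of the total error.

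Finally, we sharpen \eqref{old} in the abstract setting of \cite{ABS}. We remove the inverse inequality, weaken $2\beta>1/\alpha$ to $4\beta>1/\alpha$, and replace $h^\eta$ by a rate that is optimal for $\beta\neq1/2$. The proof in \cite{ABS} gives more than is stated in \eqref{old}: it treats $\alpha\le1/2$, and it reaches the endpoint exponent, with a factor $|\log h|$ when $4\beta-1/\alpha=2$. We show that the correct factor is $|\log h|^{1/2}$.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:disc} contains the discretizations and the main results. These are applied to the standard lumping schemes in Section~\ref{sec:ex} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} discusses what remains open.

\subsection{Notation}
We write $(\cdot,\cdot)$ for the inner product of $L^2(\cD)$, and $\|\cdot\|$ for the norms of $L^2(\cD)$ and $L^2(\cD\times\cD)$, for Euclidean norms of coefficient vectors, and for operator norms. The Schatten norms are $\sn{A}{p}=(\tr|A|^p)^{1/p}$, $1\le p<\infty$. They satisfy H\"older's inequality, and $\sn{A}{2}$ is the $L^2$ norm of the kernel of $A$; see \cite{Simon}. The measure of a set $T$ is $|T|$. The relation $a\lesssim b$ means $a\le Cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$. The constant may depend on $\cD$, $L$, $\beta$ and the constants in the assumptions, but not otherwise on the discretization.

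\section{Model description}\label{sec:model}

We use two settings. The first is the abstract one of \cite{ABS}.

\begin{assumption}[Operator]\label{ass:op}
The domain $\cD$ is a finite measure space with separable $L^2(\cD)$. The operator $L$ is self-adjoint on $L^2(\cD)$ and has an orthonormal eigenbasis $(e_j)_{j\ge1}$ with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. For some $\alpha>0$, we have $\lambda_j\simeq j^\alpha$.
\end{assumption}

Let $\dot H^1_L=\mathscr D(L^{1/2})$, $a_L(v,w)=(L^{1/2}v,L^{1/2}w)$ and $\|v\|_1^2=a_L(v,v)$. The covariance kernel of \eqref{spde} is $\rex=\sum_j\lambda_j^{-2\beta}e_j\otimes e_j$. It belongs to $L^2(\cD\times\cD)$ precisely when
\[
\gamma:=4\beta-1/\alpha>0 .
\]
If $\gamma>0$ but $2\beta\le1/\alpha$, then $u$ is a generalized random field with a square-integrable covariance kernel. All rates will be expressed through the increasing function
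\begin{equation}\label{omega}
\omega(t):=\begin{cases}t^\gamma,&\gamma<2,\\ t^2\log^{1/2}(e+1/t),&\gamma=2,\\ t^2,&\gamma>2.\end{cases}
\end{equation}
The second setting consists of the Euclidean and metric graph examples.

\begin{assumption}[Domain and coefficients]\label{ass:dom}
We have $a_L(v,w)=(\bH\nabla v,\nabla w)+(\kappa^2v,w)$, and the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item Either $\cD\subset\bbR^d$, $d\le3$, is a bounded open convex polytope and $\dot H^1_L$ is $H^1_0(\cD)$ (Dirichlet) or $H^1(\cD)$ (Neumann), or $\cD$ is a compact connected metric graph, $d=1$, and $\dot H_L^1$ consists of the continuous, edgewise $H^1$ functions (Kirchhoff).
\item $\bH$ is symmetric, uniformly elliptic and Lipschitz, and $\kappa$ is measurable, bounded, and bounded away from zero.
\item $\mathscr D(L)\subset H^2(\cD)$ and $\|v\|_{H^2(\cD)}\lesssim\|Lv\|$.
\end{enumerate}
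On a graph, Sobolev norms and the regularity of the coefficients are understood edgewise.
\end{assumption}

Condition (iii) is the usual regularity property of convex domains \cite[Chapter~3]{Grisvard}, which is also used in \cite[Section~4.1]{ABS}. It is immediate when $d=1$. By Weyl's law, Assumption~\ref{ass:dom} implies Assumption~\ref{ass:op} with $\alpha=2/d$. Thus $\gamma=4\beta-d/2$, and $0<\gamma<2$ means $d/8<\beta<1/2+d/8$.

\section{Discretization Methods for the Covariance Function}\label{sec:disc}

\subsection{Galerkin and precision-based discretizations}
For $h\in(0,1)$, let $V_h\subset\dot H^1_L$ be a space of finite dimension $N_h$. A discretization is a pair of inner products $a_h$ and $\langle\cdot,\cdot\rangle_h$ on $V_h$. Its consistency errors are
\[
E_h(v,w):=\langle v,w\rangle_h-(v,w),\qquad F_h(v,w):=a_h(v,w)-a_L(v,w).
\]
The following notion is taken from \cite{ABSbox,ABS}.

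\begin{definition}[Admissible discretization]\label{def:adm}
A family of discretizations is admissible if $\langle v,v\rangle_h\simeq\|v\|^2$, $a_h(v,v)\simeq\|v\|_1^2$, and
\[
|E_h(v,w)|+|F_h(v,w)|\lesssim h^2\|v\|_1\|w\|_1,\qquad v,w\in V_h.
\]
\end{definition}

For small $h$, the condition $a_h(v,v)\simeq\|v\|_1^2$ follows from the bound on $F_h$. Define $L_h$ and $\widehat L_h$ on $V_h$ by $\langle L_hv,w\rangle_h=a_h(v,w)$ and $(\widehat L_hv,w)=a_L(v,w)$. Let $(\lambda_{j,h},e_{j,h})$ and $(\widehat\lambda_{j,h},\widehat e_{j,h})$ be their eigenpairs in non-decreasing order, orthonormal for $\langle\cdot,\cdot\rangle_h$ and $(\cdot,\cdot)$, respectively. The precision-based and Galerkin covariance approximations are
\[
\rl:=\sum_{j=1}^{N_h}\lambda_{j,h}^{-2\beta}\,e_{j,h}\otimes e_{j,h},\qquad
\rg:=\sum_{j=1}^{N_h}\widehat\lambda_{j,h}^{-2\beta}\,\widehat e_{j,h}\otimes\widehat e_{j,h}.
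\]
Our first result is the sharp form of \eqref{old}.

\begin{theorem}\label{thm:abstract}
Let Assumption~\ref{ass:op} hold, let $4\beta>1/\alpha$, and let the discretization be admissible. Then
\begin{equation}\label{eq:abstract}
\|\rl-\rg\|\lesssim\omega(h).
\end{equation}
If, in addition, $\gamma<2$ and $\|v\|_1\lesssim h^{-1}\|v\|$ on $V_h$, then $\|\rex-\rl\|\simeq\|\rex-\rg\|$. Finally, if $\beta\ne1/2$, there is an admissible family that satisfies this inverse inequality and has $\|\rl-\rg\|\simeq\omega(h)$ for all small $h$.
\end{theorem}

\subsection{Locally refined meshes}
Now let Assumption~\ref{ass:dom} hold. Let $\cT_h$ be a conforming simplicial mesh of $\cD$, with element diameters $h_T$ and $h=\max_Th_T<1$. On a graph, the elements are subintervals of the edges and $h_T$ is their length. Let $V_h\subset\dot H_L^1$ be the space of continuous piecewise affine functions, and $\cI_h$ the Lagrange interpolant.

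The meshes are \emph{shape-regular} if each $T$ contains a ball of radius $\rho_T\gtrsim h_T$, and \emph{quasi-uniform} if also $h_T\gtrsim h$. For $d=1$, shape-regularity is no restriction.

\begin{definition}[Locally admissible discretization]\label{def:loc}
An admissible family is locally admissible if
\[
|E_h(v,w)|+|F_h(v,w)|\lesssim\sum_{T\in\cT_h}h_T^2\|v\|_{H^1(T)}\|w\|_{H^1(T)},\qquad v,w\in V_h .
\]
\end{definition}

The standard lumping schemes have this property; see Lemma~\ref{lem:lump}. We introduce a local version of $\omega(h)$ and the best approximation error:
\[
\cE_h:=\Bigl(\sum_{T\in\cT_h}|T|\,\omega(h_T)^2\Bigr)^{1/2},\qquad
\cE_h^{\mathrm{best}}:=\inf_{k\in V_h\otimes V_h}\|\rex-k\| .
\]
The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:dom} hold and let $\beta>d/8$. Suppose that the meshes are shape-regular and that the discretization is locally admissible. Then
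\begin{equation}\label{eq:upper}
\|\rl-\rg\|\lesssim\cE_h .
\end{equation}
Suppose further that at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item the boundary or vertex conditions are of Neumann or Kirchhoff type;
\item $\beta<1/2+d/8$;
\item the meshes are quasi-uniform.
\end{enumerate}
Then
\begin{equation}\label{eq:lower}
\cE_h\lesssim\cE_h^{\mathrm{best}},
\end{equation}
and consequently
\begin{equation}\label{eq:equiv}
\|\rex-\rl\|\simeq\|\rex-\rg\| .
\end{equation}
\end{theorem}

Thus every upper or lower bound for the Galerkin covariance error, on any such mesh, transfers to the lumped scheme. When none of (a)--(c) holds, \eqref{eq:equiv} can fail.

\begin{proposition}\label{prop:counter}
Let $L=1-\mathrm d^2/\mathrm dx^2$ on $(0,1)$ with Dirichlet conditions, and let $\beta=1$. Take $a_h=a_L$ and the lumped inner product \eqref{lumped}. Suppose that $[0,h]\in\cT_h$ and that every element not contained in $[0,3h]$ has length at most $h^2$. Then, for small $h$,
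\[
\|\rex-\rg\|\lesssim h^{7/2},\qquad\|\rex-\rl\|\gtrsim h^3 .
\]
\end{proposition}

\subsection{The total error}
In some situations $\cE_h$ also bounds the total error. One of them is described by the Bernstein inequality
\begin{equation}\label{bern}
\|v\|_{W^{k,\infty}(\cD)}\lesssim\Lambda^{k/2+d/4}\|v\|,\qquad
v\in U_\Lambda:=\operatorname{span}\{e_j:\lambda_j\le\Lambda\},\quad k=1,2,
\end{equation}
with a constant independent of $\Lambda\ge\lambda_1$. It is verified for boxes and metric graphs in Section~\ref{sec:ex}.

\begin{theorem}\label{thm:total}
Let Assumption~\ref{ass:dom} hold, let $\beta>d/8$, and let the meshes be shape-regular and the discretization locally admissible. Then $\|\rex-\rl\|\lesssim\cE_h$ in each of the following cases:
\begin{enumerate}[label=(\arabic*)]
\item $\beta\le1/2$;
\item the meshes are quasi-uniform;
\item $\beta>d/4$ and \eqref{bern} holds.
\end{enumerate}
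If one of (1)--(3) and one of (a)--(c) hold, then $\|\rex-\rl\|\simeq\cE_h\simeq\cE_h^{\mathrm{best}}$.
\end{theorem}

\section{Examples and Applications}\label{sec:ex}

Let $Q_T(f)=\frac{|T|}{d+1}\sum_zf|_T(z)$, where $z$ runs over the vertices of $T$. The lumped inner product is
\begin{equation}\label{lumped}
\langle v,w\rangle_h=\sum_{T\in\cT_h}Q_T(vw).
\end{equation}
\emph{Partial lumping} combines \eqref{lumped} with $a_h=a_L$. \emph{Full lumping} combines it with $a_h(v,w)=\sum_TQ_T(\bH\nabla v\cdot\nabla w+\kappa^2vw)$, and for this scheme we always assume $\bH,\kappa^2\in W^{2,\infty}(\cD)$. The next lemma is classical, and we include the short proof.

\begin{lemma}\label{lem:lump}
Partial and full lumping are locally admissible, with constants that do not depend on the shape of the elements.
\end{lemma}

\begin{proof}
The element mass matrix is $\frac{|T|}{(d+1)(d+2)}(I+\mathbf 1\mathbf 1^\top)$ and its lumped version is $\frac{|T|}{d+1}I$. Hence, with $\bar v_T$ denoting the mean of $v$ on $T$,
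\[
E_h(v,w)=(d+1)\sum_T(v-\bar v_T,w-\bar w_T)_{L^2(T)} .
\]
This gives $\|v\|^2\le\langle v,v\rangle_h\le(d+2)\|v\|^2$. It also gives the bound on $E_h$, because the Poincar\'e constant of a convex set is at most its diameter \cite{PW}.

For full lumping, $a_h(v,v)\simeq\|v\|_1^2$ since the weights are positive. As $Q_T$ is exact for affine functions, Taylor's formula bounds the contribution of $T$ to $F_h(v,w)$ by $Ch_T^2|T|\|v\|_{W^{1,\infty}(T)}\|w\|_{W^{1,\infty}(T)}$. Finally, $|T|^{1/2}\|v\|_{W^{1,\infty}(T)}\lesssim\|v\|_{H^1(T)}$ for affine $v$.
\end{proof}

In particular, \eqref{eq:abstract} holds for these schemes on all simplicial meshes, including anisotropic ones.

\subsection{Euclidean domains}
Suppose that $\cD$ is a box, $\bH=I$ and $\kappa$ is constant. Then $U_\Lambda$ has an orthonormal basis of $O(\Lambda^{d/2})$ products of sines or cosines, each with $W^{k,\infty}$ norm $O(\Lambda^{k/2})$. So \eqref{bern} follows from the Cauchy--Schwarz inequality, and Theorems~\ref{thm:main} and~\ref{thm:total} give the following.

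\begin{corollary}
Let $\cD$ be a convex polytope, let Assumption~\ref{ass:dom} hold, and use partial or full lumping on shape-regular meshes.
\begin{enumerate}[label=(\roman*)]
\item For Neumann conditions and $\beta>d/8$, the equivalence \eqref{eq:equiv} holds.
\item For either boundary condition, quasi-uniform meshes and $\beta>d/8$, we have $\|\rex-\rl\|\simeq\omega(h)$.
\item For a box with Neumann conditions, $\bH=I$, constant $\kappa$ and $\beta>d/4$, we have $\|\rex-\rl\|\simeq\cE_h\simeq\cE_h^{\mathrm{best}}$.
\end{enumerate}
\end{corollary}

\subsection{Metric graph domains}
Let $v\in U_\Lambda$ with $\|v\|=1$. The edgewise inequality $\|w\|_{L^\infty}^2\lesssim\|w\|\|w\|_{H^1}$ bounds the maxima of $|v|$, $|v'|$ and $|Lv|$ by multiples of $\Lambda^{1/4}$, $\Lambda^{3/4}$ and $\Lambda^{5/4}$. Since $\bH v''=\kappa^2v-\bH'v'-Lv$, inequality \eqref{bern} holds. This determines the error on every mesh.

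\begin{corollary}
Let $\cD$ be a metric graph, let Assumption~\ref{ass:dom} hold, and use partial or full lumping. Then, uniformly over all meshes with $h<1$,
\[
\|\rex-\rl\|^2\simeq(\cE_h^{\mathrm{best}})^2\simeq
\begin{cases}\sum_Th_T^{8\beta},&1/8<\beta<5/8,\\ \sum_Th_T^5\log(e+1/h_T),&\beta=5/8,\\ \sum_Th_T^5,&\beta>5/8.\end{cases}
\]
\end{corollary}

\section{Collected proofs}\label{sec:proofs}

Let $\Pi_h$ and $R_h$ be the projections onto $V_h$ that are orthogonal for $(\cdot,\cdot)$ and $a_L$, respectively. We put
\[
s=2\beta,\qquad S=L^{-1},\qquad S_h=\widehat L_h^{-1}\Pi_h=R_hS,\qquad X=S-S_h .
\]
For $r>0$, let $C_{h,r}$ be the operator with kernel $\varrho_h^{r/2}$, and let $\Delta_r=\sn{C_{h,r}-S_h^r}{2}$. Thus $\Delta_s=\|\rl-\rg\|$ and $\sn{S^s-S_h^s}{2}=\|\rex-\rg\|$. The min-max principle gives
\begin{equation}\label{minmax}
\lambda_{j,h}\simeq\widehat\lambda_{j,h}\ge\lambda_j .
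\end{equation}
We will use the inequality of Birman, Koplienko and Solomyak \cite{BKS,Ando}: for non-negative compact operators $A$ and $B$,
\begin{equation}\label{bks}
\sn{A^\theta-B^\theta}{p}\le\sn{\,|A-B|^\theta}{p},\qquad0<\theta\le1,\quad1\le p<\infty .
\end{equation}

\subsection{The abstract estimate}
We start by expanding the difference of the kernels in both eigenbases. This is a finite-dimensional double operator integral \cite{BSdoi}. A related identity is used for $\alpha\le1/2$ in \cite[Section~5]{ABS}.

\begin{lemma}\label{lem:doi}
Let $r>0$, $E_{ij}=E_h(e_{i,h},\widehat e_{j,h})$ and $F_{ij}=F_h(e_{i,h},\widehat e_{j,h})$. Let $m_{ij}$ be the smaller and $M_{ij}$ the larger of $\lambda_{i,h}$ and $\widehat\lambda_{j,h}$. For an admissible discretization,
\begin{equation}\label{eq:doi}
\Delta_r^2\lesssim\sum_{i,j}\Bigl(w_{ij}^2E_{ij}^2+\bigl(m_{ij}^{-r}M_{ij}^{-1}\bigr)^2F_{ij}^2\Bigr),\qquad
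w_{ij}:=\begin{cases}M_{ij}^{-r},&r<1,\\ m_{ij}^{1-r}M_{ij}^{-1},&r\ge1.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
For fixed $i,j$, write $\lambda=\lambda_{i,h}$, $\mu=\widehat\lambda_{j,h}$, $x=(e_{i,h},\widehat e_{j,h})$ and $y=\langle e_{i,h},\widehat e_{j,h}\rangle_h$. Expanding each basis in the other, we get
\[
\varrho_h^{r/2}-\widehat\varrho_h^{\,r/2}=\sum_{i,j}D_{ij}\,e_{i,h}\otimes\widehat e_{j,h},\qquad D_{ij}=\lambda^{-r}x-\mu^{-r}y .
\]
Since $\langle v,v\rangle_h\simeq\|v\|^2$, it follows that $\Delta_r^2\simeq\sum_{i,j}D_{ij}^2$. We have $E_{ij}=y-x$ and $F_{ij}=\lambda y-\mu x$, and comparing the coefficients of $x$ and $y$ shows that
\[
D_{ij}=\frac{\lambda^{-r}-\mu^{-r}}{\lambda-\mu}F_{ij}-\frac{\lambda^{1-r}-\mu^{1-r}}{\lambda-\mu}E_{ij}.
\]
When $\lambda=\mu$, the quotients are read as derivatives. For $0<t<1$ and $q\ge0$ we have $(1-t^q)/(1-t)\le\max\{1,q\}$. With $t=m_{ij}/M_{ij}$, this bounds $|\lambda^q-\mu^q|/|\lambda-\mu|$ by $M_{ij}^{q-1}$ for $0\le q\le1$, and by $\max\{1,|q|\}m_{ij}^qM_{ij}^{-1}$ for $q<0$. The claim follows.
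\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Let $\widetilde E_{ij}=(m_{ij}M_{ij})^{-1/2}E_{ij}$, and define $\widetilde F_{ij}$ in the same way. By admissibility, the matrices $(E_{ij})$, $h^{-2}(\widetilde E_{ij})$ and $h^{-2}(\widetilde F_{ij})$ have uniformly bounded operator norms. So their rows and columns have uniformly bounded Euclidean norms.

Apply Lemma~\ref{lem:doi} with $r=s$. The terms containing $F$ are at most $(\lambda_{i,h}^{-2s}+\widehat\lambda_{j,h}^{-2s})\widetilde F_{ij}^2$. By \eqref{minmax} and $\gamma>0$, their sum is $O(h^4)$.

For the other terms, put $\nu_{ij}=M_{ij}$ if $s<1$ and $\nu_{ij}=m_{ij}$ if $s\ge1$. Then $w_{ij}|E_{ij}|$ is bounded both by $\nu_{ij}^{-s}|E_{ij}|$ and by $\nu_{ij}^{1-s}|\widetilde E_{ij}|$. With $\Phi(\lambda)=\lambda^{-2s}\min\{1,h^4\lambda^2\}$, we obtain
\[
w_{ij}^2E_{ij}^2\le\bigl(\Phi(\lambda_{i,h})+\Phi(\widehat\lambda_{j,h})\bigr)\bigl(E_{ij}^2+h^{-4}\widetilde E_{ij}^2\bigr).
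\]
Hence $\Delta_s^2\lesssim h^4+\sum_j(\Phi(\lambda_{j,h})+\Phi(\widehat\lambda_{j,h}))$. Let $J=h^{-2/\alpha}$. If $s\ge1$, then $\Phi$ is non-increasing, and by \eqref{minmax} the sum is at most a multiple of
\begin{equation}\label{weylsum}
h^4\sum_{j\le J}j^{\alpha(2-\gamma)-1}+\sum_{j>J}j^{-\alpha\gamma-1}\lesssim\omega(h)^2 .
\end{equation}
If $s<1$, then $\gamma<2$ and $\Phi(\lambda)\le\min\{h^{4s},\lambda^{-2s}\}$. The sum is then at most a multiple of $Jh^{4s}+J^{-\alpha\gamma}=2h^{2\gamma}$. This proves \eqref{eq:abstract}.

The inverse inequality and \eqref{minmax} give $N_h\lesssim J$. Both $\rl$ and $\rg$ have rank at most $N_h$. By the Eckart--Young theorem, each squared error is therefore at least $\sum_{j>N_h}\lambda_j^{-2s}\gtrsim h^{2\gamma}$. For $\gamma<2$, this and \eqref{eq:abstract} prove the second assertion.

For the last assertion, take $V_h=\operatorname{span}\{e_j:\lambda_j\le h^{-2}\}$, $a_h=a_L$ and $\langle v,w\rangle_h=(v,w)+h^2a_L(v,w)$. This family is admissible and satisfies the inverse inequality. For $s\ne1$ and small $h$,
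\[
\Delta_s^2=\sum_{\lambda_j\le h^{-2}}\lambda_j^{-2s}\bigl((1+h^2\lambda_j)^{s-1}-1\bigr)^2\simeq h^4\sum_{\lambda_j\le h^{-2}}\lambda_j^{2-2s}\simeq\omega(h)^2 .\qedhere
\]
\end{proof}

\subsection{The local upper bound}
From now on, Assumption~\ref{ass:dom} holds and the meshes are shape-regular. The first lemma uses a counting argument of the kind introduced in \cite{BSpw}.

\begin{lemma}\label{lem:X}
We have $X\ge0$, $\|X\|\lesssim h^2$, and $\tr X^p\lesssim\sum_Th_T^{2p}$ for every $p>d/2$.
\end{lemma}

\begin{proof}
Let $f\in L^2(\cD)$, $v=Sf$ and $w=v-\cI_hv$. Then $(Xf,f)=\|v-R_hv\|_1^2\le\|w\|_1^2$. Fix $t>0$. If $h_T\le t$, the standard interpolation estimate gives
\begin{equation}\label{count}
\|w\|_{H^1(T)}\lesssim t\|v\|_{H^2(T)} .
\end{equation}
If $h_T>t$, a cubic grid of width $t$ cuts $T$ into $O((h_T/t)^d)$ convex pieces. Require that $w$ and $\nabla w$ have mean zero on each piece. Since $D^2w=D^2v$ on $T$, Poincar\'e's inequality on the pieces gives \eqref{count} again.

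Thus $(Xf,f)\le Ct^2\|f\|^2$ on a subspace of codimension $O(\sum_{h_T>t}(h_T/t)^d)$, and this codimension bounds the number of eigenvalues of $X$ above $Ct^2$. Taking $t=h$ gives $\|X\|\lesssim h^2$. Integrating in $t$ gives
\[
\tr X^p\lesssim\sum_T\int_0^{h_T}(h_T/t)^d\,t^{2p-1}\,dt\lesssim\sum_Th_T^{2p}.\qedhere
\]
\end{proof}

For each $T$, let $\theta_{T,0}=h_T|T|^{-1/2}\mathbf 1_T$. Let $\theta_{T,1},\dots,\theta_{T,d}$ be an $L^2(T)$-orthonormal basis of the affine functions with mean zero on $T$, extended by zero. Define $\Theta v=((v,\theta_{T,k}))_{T,k}$. Since $h_T<1$, we have $\|\Theta v\|\le\|v\|$. Poincar\'e's inequality gives
\begin{equation}\label{theta}
\sum_{k=0}^d(v,\theta_{T,k})^2\le h_T^2\|\bar v_T\|_{L^2(T)}^2+\|v-\bar v_T\|_{L^2(T)}^2\lesssim h_T^2\|v\|_{H^1(T)}^2 .
\end{equation}
For affine $v$, the first inequality is an equality, and the second can be reversed by the inverse estimate on the single element $T$. So local admissibility implies
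\begin{equation}\label{factor}
|E_h(v,w)|+|F_h(v,w)|\lesssim\|\Theta v\|\,\|\Theta w\|,\qquad v,w\in V_h .
\end{equation}
The operator $\Theta$ is bounded on all of $L^2(\cD)$, which will allow us to pass from discrete to continuous operators.

\begin{lemma}\label{lem:fourier}
Let $\beta>d/8$ and $\sigma=\min\{s,2\}$. Then $\sum_Th_T^{4\sigma}\lesssim\cE_h^2$ and $\sn{\Theta S^{\sigma/2}}{4}^4\lesssim\cE_h^2$.
\end{lemma}

\begin{proof}
The first bound holds because $|T|\simeq h_T^d$ and $4\sigma-d=\min\{2\gamma,8-d\}\ge\min\{2\gamma,4\}$.

For the second, we may assume that $\cD\subset\bbR^d$, since on a graph the finitely many edges can be treated separately. By Assumption~\ref{ass:dom}(iii) and interpolation, $S^{\sigma/2}$ followed by a Sobolev extension operator maps $L^2(\cD)$ boundedly into $H^\sigma(\bbR^d)$. It therefore suffices to estimate the operator $\Theta(1-\Delta)^{-\sigma/2}$ on $L^2(\bbR^d)$.

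Let $\mathcal F$ be the unitary Fourier transform and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The rows of this operator are the functions with Fourier transforms $\langle\xi\rangle^{-\sigma}\mathcal F\theta_{T,k}$. Split each row into a low part, supported in $|\xi|\le1/h_T$, and the remaining high part. This writes the operator as a sum of two operators. For each of them, the fourth power of the $\mathfrak S_4$ norm is the sum of the squared entries of the Gram matrix of its rows.

\emph{High parts.} By symmetry it is enough to sum the entries with $h_{T'}\ge h_T$. The entry with indices $(T,k)$ and $(T',k')$ then equals $(g,\theta_{T',k'})$, where
\[
\mathcal Fg=\mathbf 1_{\{|\xi|>1/h_T\}}\langle\xi\rangle^{-2\sigma}\mathcal F\theta_{T,k}.
\]
The function $g$ does not depend on $(T',k')$. So the sum of the squares over $(T',k')$ is at most $\|g\|_{L^2(\bbR^d)}^2\le h_T^{4\sigma}$.

\emph{Low parts.} Here we sum the entries with $h_{T'}\le h_T$. They equal $(g,\theta_{T',k'})$, where now
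\[
\mathcal Fg=\mathbf 1_{\{|\xi|\le1/h_T\}}\langle\xi\rangle^{-2\sigma}\mathcal F\theta_{T,k}.
\]
Applying \eqref{theta} to $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ gives $|\mathcal F\theta_{T,k}(\xi)|^2\lesssim h_T^2|T|\langle\xi\rangle^2$. By \eqref{theta} and $h_{T'}\le h_T$, the sum of the squares over $(T',k')$ is at most a multiple of
\[
h_T^2\|g\|_{H^1(\bbR^d)}^2\lesssim h_T^4|T|\int_{|\xi|\le1/h_T}\langle\xi\rangle^{4-4\sigma}\,d\xi\lesssim|T|\,\omega(h_T)^2 .
\]
In the last step, the exponent is $4-2\gamma-d$ if $s\le2$. If $s>2$, it is $-4<-d$, and $\gamma>2$. Summing both bounds over $(T,k)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Let $\sigma=\min\{s,2\}$ and $r\in\{s,\sigma\}$. Since $m_{ij}\gtrsim1$, the weights in \eqref{eq:doi} satisfy
\[
m_{ij}^{-r}M_{ij}^{-1}\lesssim w_{ij}\lesssim(m_{ij}M_{ij})^{-\sigma/2}=\lambda_{i,h}^{-\sigma/2}\,\widehat\lambda_{j,h}^{-\sigma/2}.
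\]
For $1\le r\le2$, the second inequality follows from $m^{1-r}M^{-1}=(mM)^{-r/2}(m/M)^{1-r/2}$. For $r<1$ and $r>2$ it is immediate.

Let $A$ and $B$ be the matrices with columns $\lambda_{i,h}^{-\sigma/2}\Theta e_{i,h}$ and $\widehat\lambda_{j,h}^{-\sigma/2}\Theta\widehat e_{j,h}$. By \eqref{factor}, there is a matrix $Z$ with $\|Z\|\lesssim1$ such that $E_h(v,w)=\Theta v\cdot Z\Theta w$ on $V_h$. The matrix with entries $\lambda_{i,h}^{-\sigma/2}\widehat\lambda_{j,h}^{-\sigma/2}E_{ij}$ is then $A^*ZB$, and the same reasoning applies to $F_h$. Lemma~\ref{lem:doi} and H\"older's inequality give
\[
\Delta_r^2\lesssim\sn{A}{4}^2\sn{B}{4}^2=\sn{\Theta C_{h,\sigma}\Theta^*}{2}\,\sn{\Theta S_h^\sigma\Theta^*}{2}\le(Y+\Delta_\sigma)\,Y,
\]
where $Y:=\sn{\Theta S_h^\sigma\Theta^*}{2}=\sn{\Theta S_h^{\sigma/2}}{4}^2$. The choice $r=\sigma$ shows that $\Delta_\sigma\lesssim Y$. The choice $r=s$ then shows that $\Delta_s\lesssim Y$. Finally, by \eqref{bks},
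\[
Y^{1/2}\le\sn{\Theta S^{\sigma/2}}{4}+\sn{S^{\sigma/2}-S_h^{\sigma/2}}{4}\le\sn{\Theta S^{\sigma/2}}{4}+(\tr X^{2\sigma})^{1/4}.
\]
Since $2\sigma>d/2$, Lemmas~\ref{lem:X} and~\ref{lem:fourier} give $Y\lesssim\cE_h$.
\end{proof}

\subsection{The lower bound}
We need two known facts about heat kernels. First, for $0<t\le1$ the kernel $p_t$ of $e^{-tL}$ satisfies
\begin{equation}\label{heat}
0\le p_t(x,y)\lesssim t^{-d/2}e^{-c\dist(x,y)^2/t},\qquad p_t(x,y)\gtrsim t^{-d/2}\quad\text{if }\dist(x,y)\le\sqrt t .
\end{equation}
In the Dirichlet case, the lower bound is asserted only for $x,y$ in a fixed closed ball $K\subset\cD$. The constants depend only on $\cD$, $K$, the ellipticity bounds of $\bH$, and $\|\kappa\|_{L^\infty}$. For $\kappa=0$, see \cite{Sturm,GSC} in the Neumann case, \cite{Sturm,Hae} for graphs, and \cite{Aronson} in the Dirichlet case. The potential changes the kernel by a factor between $e^{-t\|\kappa\|_{L^\infty}^2}$ and $1$.

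Second, the Neumann heat semigroup $P_t$ of the Laplacian on any bounded convex domain satisfies
\begin{equation}\label{revpoin}
2t\,|\nabla P_tf|^2\le P_t(f^2)
\end{equation}
for bounded $f$ and $t>0$; see \cite[(3.5)]{WY}.

For the Neumann Laplacian, the next lemma follows from the gradient bound of Maz'ya \cite{Mazya}. We use the heat kernel method of \cite{WY} and freeze the coefficients.

\begin{lemma}\label{lem:grad}
Let $T\in\cT_h$, with $T\subset K$ in the Dirichlet case. If $v\in\mathscr D(L)$ and $Lv\in L^4(\cD)$, then
\[
\frac1{|T|}\int_T\bigl(|v|+|\nabla v|\bigr)\lesssim\|Lv\|_{L^4}.
\]
\end{lemma}

\begin{proof}
By Sobolev embedding, $\|v\|_{L^\infty}+\|v\|_{W^{1,4}}\lesssim\|Lv\|$. If $d=1$, then also $\|v'\|_{L^\infty}\lesssim\|Lv\|$ and we are done. Let $d\in\{2,3\}$ and consider first Neumann conditions.

Fix $x_0\in T$, and let $q_t$ be the Neumann heat kernel of $-\dv(\bH(x_0)\nabla)$. All constants below are uniform in $x_0$. With $\tau=\min\{t,1\}$, \eqref{heat} and the Markov property give $q_t(x,y)\lesssim\tau^{-d/2}e^{-c|x-y|^2/t}$ for all $t>0$. A linear change of variables preserves convexity, so we may apply \eqref{revpoin} to $f=q_t(\cdot,y)$. This gives $|\nabla_xq_{2t}(x,y)|^2\lesssim t^{-1}\tau^{-d/2}q_{2t}(x,y)$. Using also the symmetry of $q_t$ and the semigroup property, we obtain, with a smaller $c$,
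\[
t^{1/2}|\nabla_xq_t(x,y)|+t\,|\nabla_x\nabla_yq_t(x,y)|\lesssim\tau^{-d/2}e^{-c|x-y|^2/t}.
\]
Hence the Green function $G=\int_0^\infty e^{-t}q_t\,dt$ of the form $a_0(v,w)=(\bH(x_0)\nabla v,\nabla w)+(v,w)$ satisfies
\[
|\nabla_xG(x,y)|\lesssim|x-y|^{1-d},\qquad|\nabla_x\nabla_yG(x,y)|\lesssim|x-y|^{-d}.
\]

Put $f=Lv+(1-\kappa^2)v$, and write $(\bH-\bH(x_0))\nabla v=\psi_1+\psi_2$, where $\psi_1$ is the restriction to $|y-x_0|\le2h_T$. Then $v=v_0+v_1+v_2$, where for all $w\in H^1(\cD)$,
\[
a_0(v_0,w)=(f,w),\qquad a_0(v_i,w)=-(\psi_i,\nabla w),\quad i=1,2 .
\]
The energy estimate gives
\[
|T|^{-1}\int_T|\nabla v_1|\lesssim h_T^{-d/2}\|\psi_1\|\lesssim h_T^{1-d/4}\|\nabla v\|_{L^4}.
\]
For $x\in T$, we have $v_2(x)=-\int\nabla_yG(x,y)\cdot\psi_2(y)\,dy$ and $|\psi_2(y)|\lesssim|x-y|\,|\nabla v(y)|$. Therefore
\[
|\nabla v_0(x)|+|\nabla v_2(x)|\lesssim\int_\cD|x-y|^{1-d}\bigl(|f(y)|+|\nabla v(y)|\bigr)\,dy\lesssim\|Lv\|_{L^4},
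\]
because $|y|^{1-d}$ is locally in $L^{4/3}$ for $d\le3$. This proves the Neumann case.

In the Dirichlet case, take $\zeta\in C_c^\infty(\cD)$ equal to one near $K$. Then $\zeta v$ lies in the domain of the Neumann operator, $\|L(\zeta v)\|_{L^4}+\|\zeta v\|_{W^{1,4}}\lesssim\|Lv\|_{L^4}$, and the argument above applies to $\zeta v$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower} and \eqref{eq:equiv}]
Fix a smooth $\phi\ge0$ with integral one and compact support in the open unit ball. Let $x_T$ be the center of the ball of radius $\rho_T$ in $T$, and set
\[
\phi_T(x)=\rho_T^{-d}\phi\bigl((x-x_T)/\rho_T\bigr),\qquad b_T=-\dv\bigl(\bH(x_T)\nabla\phi_T\bigr).
\]
By scaling and ellipticity, $\|b_T\|\simeq h_T^{-2-d/2}$ and $\|b_T\|_1\lesssim h_T^{-1}\|b_T\|$. The functions $b_T$ have disjoint supports and are orthogonal to affine functions on $T$. So they are mutually orthogonal, and every operator with kernel in $V_h\otimes V_h$ annihilates them. Hence
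\begin{equation}\label{bubble}
(\cE_h^{\mathrm{best}})^2\ge\sum_T\eta_T,\qquad\eta_T:=\|S^sb_T\|^2/\|b_T\|^2 .
\end{equation}
Jensen's inequality for the convex function $\lambda\mapsto\lambda^{-2s}$ gives
\begin{equation}\label{jensen}
\eta_T\ge\bigl(\|b_T\|_1/\|b_T\|\bigr)^{-4s}\gtrsim h_T^{4s}\simeq|T|\,h_T^{2\gamma}.
\end{equation}
This proves \eqref{eq:lower} when $\gamma<2$.

Now let $\gamma\ge2$. We claim that
\begin{equation}\label{claim}
\eta_T\gtrsim|T|\,\omega(h_T)^2
\end{equation}
for every $T$ as in Lemma~\ref{lem:grad}. Consider $k(t)=(e^{-tL}\phi_T,\phi_T)$. By \eqref{heat}, $k(t)\simeq t^{-d/2}$ for $h_T^2\le t\le1$. So there is a fixed $a>1$ such that $k(t)-k(at)\gtrsim t^{-d/2}$ for $h_T^2\le t\le1/a$. Since $k$ is convex and decreasing, $|k'(t)|\gtrsim t^{-1-d/2}$ in this range. By the Cauchy--Schwarz inequality, $(k')^2\le kk''$, and therefore
\begin{equation}\label{mainterm}
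\|e^{-tL/2}L\phi_T\|=k''(t)^{1/2}\gtrsim t^{-1-d/4},\qquad h_T^2\le t\le1/a .
\end{equation}
Here $\phi_T\in\mathscr D(L)$ because $\bH$ is Lipschitz. For the same reason, every $v\in\dot H_L^1$ satisfies
\[
|(L\phi_T-b_T,v)|=\bigl|((\bH-\bH(x_T))\nabla\phi_T,\nabla v)+(\kappa^2\phi_T,v)\bigr|\lesssim\frac1{|T|}\int_T\bigl(|v|+|\nabla v|\bigr).
\]
Take $v=e^{-tL/2}f$ with $\|f\|=1$ and $t\le1$. Then $\|Lv\|\lesssim t^{-1}$, and $\|Lv\|_{L^\infty}\lesssim t^{-1-d/4}$ by \eqref{heat}. So $\|Lv\|_{L^4}\lesssim t^{-1-d/8}$, and Lemma~\ref{lem:grad} yields
\[
\|e^{-tL/2}(L\phi_T-b_T)\|\lesssim t^{-1-d/8}.
\]
For small $t$ this is dominated by \eqref{mainterm}. Thus there is a fixed $t_0>0$ such that $\|e^{-tL/2}b_T\|\gtrsim t^{-1-d/4}$ for $h_T^2\le t\le t_0$. If $h_T^2\le t_0/2$, we conclude that
\[
\|S^sb_T\|^2=\frac1{\Gamma(2s)}\int_0^\infty t^{2s-1}\|e^{-tL/2}b_T\|^2\,dt\gtrsim\int_{h_T^2}^{t_0}t^{\gamma-3}\,dt\gtrsim\frac{\omega(h_T)^2}{h_T^4},
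\]
which is \eqref{claim}. If $h_T^2>t_0/2$, then \eqref{claim} follows from \eqref{jensen}.

In case (a), summing \eqref{claim} in \eqref{bubble} proves \eqref{eq:lower}. There remains case (c) with Dirichlet conditions, where $\cE_h\simeq\omega(h)$. For small $h$, the elements contained in $K$ have total measure at least $|K|/2$, and it is enough to sum \eqref{claim} over them. For $h$ bounded away from zero, \eqref{jensen} suffices.

Finally, both $\rl$ and $\rg$ belong to $V_h\otimes V_h$. By \eqref{eq:upper} and \eqref{eq:lower},
\[
\|\rl-\rg\|\lesssim\min\bigl\{\|\rex-\rl\|,\|\rex-\rg\|\bigr\},
\]
and \eqref{eq:equiv} follows from the triangle inequality. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $v\in H_0^1(0,1)$ and $\chi=R_hv-\cI_hv$. The derivative of $v-\cI_hv$ has mean zero on each element, so $\|\chi\|_1^2=a_L(v-\cI_hv,\chi)=(v-\cI_hv,\chi)$. Thus
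\begin{equation}\label{oned}
\|R_hv-\cI_hv\|_1\le\|v-\cI_hv\| .
\end{equation}
The eigenfunctions $e_j(x)=\sqrt2\sin(j\pi x)$ satisfy $|e_j''(x)|\lesssim\min\{j^2,j^3x\}$. By \eqref{oned} and the choice of mesh,
\[
\|e_j-R_he_j\|^2\lesssim\sum_Th_T^4\|e_j''\|_{L^2(T)}^2\lesssim h^7j^6+h^8j^4 .
\]
Hence $\sn{XS}{2}^2=\sum_j\lambda_j^{-4}\|e_j-R_he_j\|^2\lesssim h^7$. Lemma~\ref{lem:X} gives $\tr X^4\lesssim h^8$. Since $S^2-S_h^2=XS+SX-X^2$, the first estimate follows.

Let $w=S_he_1$. As $a_h=a_L$, we have $(e_1,e_{i,h})=\lambda_{i,h}\langle w,e_{i,h}\rangle_h$, and so $(C_{h,2}e_1,e_1)=\langle w,w\rangle_h$. Keeping only the element $[0,h]$ in the formula for $E_h$ in Lemma~\ref{lem:lump}, we get
\[
\Delta_2\ge\bigl((C_{h,2}-S_h^2)e_1,e_1\bigr)=E_h(w,w)\ge\tfrac16h\,w(h)^2 .
\]
By \eqref{oned} with $v=e_1/\lambda_1$, we have $w(h)=e_1(h)/\lambda_1+O(h^2)\gtrsim h$. Thus $\Delta_2\gtrsim h^3$, and the second estimate follows from the first.
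\end{proof}

\subsection{The total error}
We use a weighted estimate for the Ritz projection. It combines the superapproximation argument of \cite{NS} with duality, as was done for mildly graded meshes in \cite{DS}. To avoid a grading condition, we take as weight the Lipschitz envelope
\[
g(x):=\max_{T\in\cT_h}\bigl(h_T-\delta\dist(x,T)\bigr),\qquad0<\delta\le1 .
\]

\begin{lemma}\label{lem:ritz}
There is a $\delta$, independent of the mesh, for which
\[
\|v-R_hv\|\lesssim\|g\nabla v\|+\|v\|\quad(v\in\dot H_L^1),\qquad\text{and}\qquad\int_\cD\omega(g)^2\lesssim\cE_h^2 .
\]
\end{lemma}

\begin{proof}
The function $g$ is $\delta$-Lipschitz and $g<1$. With $g_T=\min_Tg$, we have $h_T\le g_T\le g\le2g_T$ on $T$. Until $\delta$ is fixed, all constants are independent of it. Write $[v]^2=\|g\nabla v\|^2+\|gv\|^2$, $w=R_hv$ and $z=g^2w-\cI_h(g^2w)$.

On $T$ we have $z=(I-\cI_h)((g^2-g_T^2)w)$. By the inverse estimate on $T$, the Lipschitz constant of $(g^2-g_T^2)w$ is at most $C\delta g_T\|w\|_{L^\infty(T)}$. Since $\cI_h$ is stable in the Lipschitz seminorm and $z$ vanishes at the vertices, $\|z\|_{H^1(T)}\lesssim\delta g_T\|w\|_{L^2(T)}$. Galerkin orthogonality gives
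\[
a_L(w,g^2w)=a_L(v,g^2w)+a_L(w-v,z).
\]
The left side is at least $c[w]^2-C\delta[w]\|w\|$. The right side is at most $C[v][w]+C\delta([v]+[w])\|w\|$. Hence $[w]\lesssim[v]+\delta\|w\|$.

For $e=v-w$, duality gives $\|e\|^2=a_L(e,Se-\cI_hSe)\lesssim[e]\,\|e\|$. Therefore $\|e\|\lesssim[v]+\delta\|v\|+\delta\|e\|$, and a sufficiently small $\delta$ proves the first claim.

For the second, suppose that $T$ attains the maximum in the definition of $g(x)$. Then $g(x)\le h_T$ and $\dist(x,T)\le h_T/\delta$. So $\int_\cD\omega(g)^2\lesssim\sum_T\omega(h_T)^2(h_T/\delta)^d\lesssim\cE_h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
By Theorem~\ref{thm:main}, it suffices to prove that $\mathcal G:=\sn{S^s-S_h^s}{2}\lesssim\cE_h$. Lemma~\ref{lem:X} gives $\tr X^{2s}\lesssim\sum_Th_T^{4s}\lesssim\cE_h^2$. If $s\le1$, then $\mathcal G^2\le\tr X^{2s}$ by \eqref{bks}, which settles case (1).

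Let $s>1$. For $x,y\ge0$ we have $|x^s-y^s|\le s(x^{s-1}+y^{s-1})|x-y|$. Computing matrix entries between an eigenbasis of $S$ and one of $S_h$, we obtain
\[
\mathcal G\le s\bigl(\sn{S^{s-1}X}{2}+\sn{XS_h^{s-1}}{2}\bigr)\le2s\sn{XS^{s-1}}{2}+s\sn{X}{2s}\sn{S^{s-1}-S_h^{s-1}}{2s/(s-1)}.
\]
By \eqref{bks}, applied to $S^s$ and $S_h^s$, the last factor is at most $\mathcal G^{1-1/s}$. Since $\mathcal G<\infty$, Young's inequality gives
\[
\mathcal G\lesssim\sn{XS^{s-1}}{2}+\sn{X}{2s}^s\lesssim\sn{XS^{s-1}}{2}+\cE_h .
\]
In case (2), Lemma~\ref{lem:X} gives $\|X\|\lesssim h^2$ and $\tr X^2\lesssim h^{4-d}$. As in \eqref{weylsum},
\[
\sn{XS^{s-1}}{2}^2=\sum_j\lambda_j^{2-2s}\|Xe_j\|^2\lesssim h^4\sum_{\lambda_j\le h^{-2}}\lambda_j^{2-2s}+h^{4s-4}\tr X^2\lesssim\omega(h)^2\simeq\cE_h^2 .
\]

In case (3), $\gamma=2s-d/2>s>1$. Let $v_j=e_j-\cI_he_j$. For a.e.\ $x\in T$, consider on $U_\Lambda$ the functionals $v\mapsto\partial_i(v-\cI_hv)(x)$ and $v\mapsto h_T^{-1}(v-\cI_hv)(x)$. They are bounded by a multiple of $\min\{\|v\|_{W^{1,\infty}},h_T\|v\|_{W^{2,\infty}}\}$. So \eqref{bern} and Parseval's identity give
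\[
\sum_{\lambda_j\le\Lambda}\bigl(|\nabla v_j(x)|^2+h_T^{-2}|v_j(x)|^2\bigr)\lesssim\Lambda^{1+d/2}\min\{1,h_T^2\Lambda\}.
\]
Summing over the dyadic values $\Lambda=2^n\lambda_1$, $n\ge0$, and using $\gamma>1$, we find
\[
\sum_j\lambda_j^{-2s}\bigl(|\nabla v_j(x)|^2+h_T^{-2}|v_j(x)|^2\bigr)\lesssim\sum_\Lambda\Lambda^{1-\gamma}\min\{1,h_T^2\Lambda\}\lesssim\frac{\omega(h_T)^2}{h_T^2}\le\frac{\omega(g(x))^2}{g(x)^2},
\]
because $\omega(t)/t$ is increasing and $h_T\le g(x)$. Since $(I-R_h)e_j=(I-R_h)v_j$, Lemma~\ref{lem:ritz} now yields
\[
\sn{XS^{s-1}}{2}^2=\sum_j\lambda_j^{-2s}\|v_j-R_hv_j\|^2\lesssim\int_\cD\omega(g)^2\lesssim\cE_h^2 .\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Under the assumptions of Theorem~\ref{thm:main}, with Neumann or Kirchhoff conditions, mass lumping and quadrature change the covariance error by at most a constant factor. The factor depends on the shape of the elements but not on their relative sizes. A mesh can therefore be designed for the Galerkin method and then used with the sparse lumped scheme. Conversely, lumping cannot reduce the $L^2$ covariance error by more than a constant factor, which limits the improvement observed numerically in \cite[Section~7]{ABS} on uniform meshes.

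Several questions remain open. Proposition~\ref{prop:counter} is one-dimensional, and we do not know whether \eqref{eq:equiv} holds for Dirichlet conditions on all shape-regular meshes when $d\ge2$ and $\beta\ge1/2+d/8$. On a general convex polytope with $\beta>1/2$ and graded meshes, we have not determined the Galerkin error itself, to which corner singularities may contribute. Finally, Theorem~\ref{thm:abstract} applies on closed surfaces whenever the lifted forms are admissible, but we have not proved the local estimates in that setting.

\end{document}
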